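\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The optimal small-noise trade-off between control performance, packet rate and bit rate in event-triggered control of Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonlinear plant of any order, driven by Gaussian noise of size $\sigma$, whose controller sends packets to a buffered actuator. Packets are erased independently with probability $p$. The linear part of the plant is controllable, stabilizable over this link, and right-invertible without zeros on the unit circle. The nonlinearity is bounded, has a bounded continuous derivative, and is separable, periodic or compactly supported. We allow $\kappa/\log(1/\sigma)$ packets and $\beta$ nats per time step and minimize a quadratic loss over all causal policies. Except for budgets on the boundary of the feasible region, we find the exact limit of this minimum as $\sigma\to0$. It is the infimum of the loss over the periodic orbits of the noise-free plant whose largest Floquet exponent is below $(1-p)\kappa$ and whose positive exponents sum to less than $(1-p)\beta$. The plant need not be invertible or hyperbolic. A threshold rule with a time-out and dead-beat packets approaches the limit. Under a further condition on the Jacobians, only their determinant matters. In particular, the loss of a discretized underdamped inverted pendulum tends to zero for all positive $\kappa$ and $\beta$, which is false for its linearization.
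\end{abstract}

\begin{IEEEkeywords}
Event-triggered control; Packetized control; Nonlinear systems; Packet loss; Fundamental limits
\end{IEEEkeywords}

\section{Introduction}

A controller that reaches its actuator through a network pays for every packet and for every bit in it. Event-triggered control saves packets by transmitting only when the state calls for it. Packetized control makes each transmission last longer by sending future commands in advance. For a given scheme of this kind, one can compute or simulate the resulting loss and traffic. A designer also needs to know the least loss that \emph{any} scheme can achieve within a given budget. This paper answers that question, in the limit of small noise, for a class of nonlinear plants of arbitrary order.

\subsection{Related Work}

\AA str\"om and Bernhardsson~\cite{AB} compared threshold-based and periodic control of a first-order plant, and Meng and Chen~\cite{MC} treated a class of second-order plants. Our starting point is the work of Demirel, Gupta, Quevedo and Johansson~\cite{DGQJ}. They combine a threshold, a time-out, dead-beat command packets and retransmission over an erasure link, and evaluate the rate and loss of this scheme for linear plants of any order. Optimal triggering is studied in~\cite{LM,SBHJ}, and improvements over periodic actuation in~\cite{NO}. All of these results concern linear plants. For nonlinear plants, the literature on packetized and event-triggered control over lossy links mainly provides sufficient conditions for stability; see, e.g.,~\cite{QN,QGMY}.

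More is known when only bits are counted. For linear plants, the least stabilizing rate is the sum of the logarithms of the unstable eigenvalue moduli~\cite{NE}, and rate--cost bounds are given in~\cite{KH}. For deterministic nonlinear plants, the least rate for set invariance is an entropy~\cite{NEMM,CK}. It is bounded above by the sum of the positive exponents of a regular periodic orbit. Da Silva and Kawan~\cite{DK} proved that the infimum of these bounds is exact on uniformly hyperbolic control sets, and a version of the bound with a running cost appears in~\cite{CCS}. Near chaotic sets, the known lower bounds subtract an entropy term~\cite{Kaw}. For stochastic, fully actuated plants with injective dynamics, Garcia, Kawan and Y\"uksel~\cite{GKY} bound the required capacity below by the mean of the logarithm of the absolute Jacobian determinant. For general plants on a finite horizon, Atay, Chandrasekaran and Kostina~\cite{ACK} characterize the rate--cost function, up to an additive logarithmic gap, by an optimization over causal kernels. These works do not constrain the number of packets.

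Several ideas in our proofs have known origins. Lower bounds by volume growth are standard~\cite{CK,GKY}, and our quantizer uses the covering argument behind Ruelle's inequality~\cite{Rue}. Deducing injectivity from the signs of minors goes back to Gale and Nikaid\^o~\cite{GN}. Lowering an exponent by turning expanding directions into contracting ones is a familiar device in dynamics~\cite{BV} and is related to vibrational control~\cite{Mee}. The closest use of it is by Bochi and Morris~\cite{BM}. They show that, under small perturbations of a compact set of invertible matrices, its lower spectral radius drops to a value determined by the first dominated exterior power. In our problem the matrices cannot be perturbed, they may be singular, and the control loss must be preserved.

\subsection{Main contributions of the paper}

We consider the Lur'e plants of Assumption~\ref{as:plant}. Let $J^*_\sigma(\kappa,\beta)$ be the least quadratic loss achievable with $\kappa/\log(1/\sigma)$ transmission attempts and $\beta$ nats per step. Our main result, Theorem~\ref{th:main}, is that
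\begin{equation}
\lim_{\sigma\to0}J^*_\sigma(\kappa,\beta)=\inf\Big\{c(\gamma):\ \lambda_1(\gamma)<(1-p)\kappa,\ \ \sum_i\lambda_i(\gamma)^+<(1-p)\beta\Big\}
\label{eq:intro}
\end{equation}
for all positive budgets off the boundary of the region where the right side is finite. Here $\gamma$ ranges over the controlled periodic orbits of the noise-free plant, $c(\gamma)$ is the mean loss of $\gamma$, and $\lambda_1\ge\dots\ge\lambda_n$ are its Floquet exponents.

The lower bound holds for every causal policy. The upper bound uses the architecture of~\cite{DGQJ}, centered on a suitable periodic orbit. We also give a condition under which the two constraints in~\eqref{eq:intro} reduce to one constraint on the Jacobian determinant. Such plants can need far less communication than their linearizations. Formula~\eqref{eq:intro} is asymptotic: it does not give the optimal loss at a fixed noise level.

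\subsection{Outline of the paper}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:first} states the result for first-order plants, and Section~\ref{sec:higher} develops it for plants of any order. Section~\ref{sec:examples} solves three examples in closed form, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendix.

\subsection{Notation}

We write $|x|$ and $\|x\|_\infty$ for the Euclidean and maximum norms, $\|M\|$ for the operator norm, $\rho(M)$ for the spectral radius, and $a^+=\max(a,0)$. The compound $\wedge^jM$ is the matrix of $j\times j$ minors of $M$, with $\wedge^0M=1$. It is multiplicative in $M$, its eigenvalues are the $j$-fold products of those of $M$, and its norm is the product of the $j$ largest singular values of $M$. Logarithms are natural and $\log0=-\infty$. A string of $l$ bits has length $l\log2$ nats. Throughout,
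\[
L=\log(1/\sigma)\ge2 .
\]
The letter $K$ denotes constants, possibly different at each occurrence, that do not depend on $\sigma$, the policy or the time horizon.

\section{Problem formulation}\label{sec:problem}

\subsection{Control architecture}

At time $k$ the controller knows the states $x_0,\dots,x_k$ and the fate of its earlier packets. It decides, possibly at random, whether to send a packet and what to put in it. The actuator has no sensor. Its output $u_k$ is a deterministic function of the packets delivered up to and including time $k$ and of their delivery times. Equivalently, each delivery fills a buffer with an infinite command sequence, which is played until the next delivery. A \emph{policy} consists of the rules of the controller and the actuator. These rules are measurable and may depend on $\sigma$.

\subsection{Process model}

The plant is
\begin{equation}
x_{k+1}=F(x_k)+Bu_k+\sigma w_k,\qquad F(x)=Ax+g(Cx),
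\label{eq:plant}
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $C\in\R^{q\times n}$ and $g:\R^q\to\R^n$. The $w_k$ are independent zero-mean Gaussian vectors with a common positive definite covariance. The state $x_0$ is independent of them and has a finite second moment. Let $p\in[0,1)$ be the erasure probability. The following assumption is in force throughout.

\begin{assumption}\label{as:plant}
\begin{enumerate}
\item[(i)] The pair $(A,B)$ is controllable in $\nu$ steps, and $p\rho(A)^2<1$.
\item[(ii)] The matrix
$\Omega(z)=\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}$
has full row rank whenever $|z|=1$.
\item[(iii)] The function $g$ is $C^1$, and $g$ and $Dg$ are bounded. Moreover, $g$ is separable, i.e., $g(y)=\sum_{i=1}^qg_i(y_i)$, or periodic in every coordinate, or compactly supported.
\end{enumerate}
\end{assumption}

Condition (i) is the one used in~\cite{DGQJ}. Linear plants correspond to $q=0$. Condition (ii) requires $q\le m$. It holds for a minimal single-input single-output linear part without zeros on the unit circle. It also holds with $C=I$ when $B$ has rank $n$, and in that case $F$ can be any $C^1$ map on a given bounded region.

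\subsection{Controller design and performance criterion}\label{sec:scheme}

Let $c(x,u)=x^\top Q_xx+u^\top Q_uu$ with $Q_x\succ0$ and $Q_u\succeq0$. The case $Q_u=0$ is cheap control. The loss of a policy is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\,c(x_k,u_k).
\]

An \emph{orbit} $\gamma$ of period $N$ is an $N$-periodic sequence $(\bar x_t,\bar u_t)$ with $\bar x_{t+1}=F(\bar x_t)+B\bar u_t$. The period need not be minimal. The mean loss and the monodromy matrix of $\gamma$ are
\[
c(\gamma)=\frac1N\sum_{t=0}^{N-1}c(\bar x_t,\bar u_t),\qquad M_\gamma=DF(\bar x_{N-1})\cdots DF(\bar x_0).
\]
If $z_1,\dots,z_n$ are the eigenvalues of $M_\gamma$ in order of decreasing modulus, we put
\[
\lambda_i(\gamma)=\frac1N\log|z_i|,\qquad \Lambda_j(\gamma)=\sum_{i\le j}\lambda_i(\gamma),\qquad h(\gamma)=\sum_i\lambda_i(\gamma)^+=\max_{0\le j\le n}\Lambda_j(\gamma).
\]
For $R\in(0,\infty)$ and $H\in(0,\infty]$, define
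\begin{equation}
\Phi(R,H)=\inf\{c(\gamma):\ \lambda_1(\gamma)<R,\ h(\gamma)<H\},\qquad \inf\emptyset=\infty .
\label{eq:Phi}
\end{equation}

Our upper bound uses the following version of the scheme in~\cite{DGQJ}. Its parameters are an orbit $\gamma$, a threshold $\epsilon$ and a time-out $T$. A packet sent at time $k$ contains a label for a point $[x_k]$ of the grid $\sigma\mathbb Z^n$ nearest to $x_k$. If it is delivered, the actuator applies $\nu$ dead-beat commands that take the noise-free plant from $[x_k]$ to $\bar x_0$, followed by $\bar u_0,\bar u_1,\dots$. The controller is then silent until time $k+\nu+t$, where $t\ge0$ is the first index such that
\begin{equation}
\|x_{k+\nu+t}-\bar x_t\|_\infty>\epsilon\quad\text{or}\quad t=T .
\label{eq:trigger}
\end{equation}
From that time on it sends a fresh packet at every step until one is delivered. At start-up the input is zero and the controller transmits until the first delivery.

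\subsection{Communication channel}

The erasures are i.i.d.\ with probability $p$, and independent of the initial state, the noise and the controller's randomization. A packet that is not erased arrives at once. The actuator cannot distinguish an erasure from silence. Let $a_k\in\{0,1\}$ indicate an attempt at time $k$, and let $s_k$ be the length of the packet in nats, with $s_k=0$ if $a_k=0$. The two communication costs are
\[
r=\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\,a_k,\qquad s=\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\,s_k .
\]
For $\kappa\in(0,\infty)$ and $\beta\in(0,\infty]$, we study
\[
J^*_\sigma(\kappa,\beta)=\inf\{J:\ r\le\kappa/L,\ s\le\beta\}.
\]
If $\beta<\infty$, packets are finite binary strings. If $\beta=\infty$, their content is unrestricted, which includes the real-valued packets of~\cite{DGQJ}. The delivered budgets are
\[
R=(1-p)\kappa,\qquad H=(1-p)\beta .
\]
We call $(R,H)$ \emph{critical} if $\Phi(R,H)=\infty$ but $\Phi(R+\delta,H+\delta)<\infty$ for every $\delta>0$.

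\subsection{Discussion}

Near an unstable orbit, an error of size $\sigma$ takes about $L/\lambda_1$ steps to become visible, and it gains about $h$ nats of uncertainty per step. This explains the upper bound in~\eqref{eq:intro}.

The lower bound is less evident, because a policy need not keep the state predictable. It may let the error grow to order one and rely on chaotic dynamics to keep the loss small. For example, the plant $x_{k+1}=2x_k+u_k$ on the circle has bounded loss without any communication, although every orbit has exponent $\log2$. The analogue of~\eqref{eq:intro} is false there.

Our proof rests on an alternative that holds for~\eqref{eq:plant}. If the dynamics never reverse the orientation of a given $j$-dimensional sheet, they cannot fold it, and its expansion must be paid for by communication. If they can reverse it, a short manoeuvre can even out two neighboring exponents at negligible cost.

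\section{Event-triggered control of first-order systems}\label{sec:first}

Let $n=m=q=1$, $C=1$ and $B\ne0$. Assumption~\ref{as:plant} then only asks that $pA^2<1$ and that $g$ be $C^1$ with $g$ and $g'$ bounded. The map $F$ need not be monotone.

\begin{theorem}[Optimal trade-off]\label{th:scalar}
For such a plant, if $(R,H)$ is not critical, then
\[
\lim_{\sigma\to0}J^*_\sigma(\kappa,\beta)=\inf\Big\{c(\gamma):\ \frac1N\sum_{t<N}\log|F'(\bar x_t)|<\min(R,H)\Big\}.
\]
Under cheap control, this is the infimum of $Q_x\int x^2\,d\pi$ over all finitely supported probability measures $\pi$ with $\int\log|F'|\,d\pi<\min(R,H)$.
\end{theorem}

\begin{remark}
Both sides of the alternative are visible here. If $F$ is monotone, intervals are never folded and their expansion has to be paid for. Otherwise $F'$ vanishes somewhere. A rare visit to that point removes the accumulated error to first order, and the limiting cheap-control loss is zero for all positive $\kappa$ and $\beta$.
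\end{remark}

\section{Event-triggered control of higher-order systems}\label{sec:higher}

We first establish two properties of orbits and make the alternative precise. We then state the main result and a case in which it simplifies.

\subsection{Periodic orbits}

An approximate orbit can be made exact without changing its Jacobians.

\begin{lemma}\label{le:close}
Let $(x_k,u_k)$ be any $N$-periodic sequence, with defects $d_k=x_{k+1}-F(x_k)-Bu_k$. There is an orbit $\gamma$ of period $N$, depending continuously on the sequence, such that $DF(\bar x_k)=DF(x_k)$ for all $k$ and
\[
\sqrt{Nc(\gamma)}\le\Big(\sum_{k<N}c(x_k,u_k)\Big)^{1/2}+K\Big(\sum_{k<N}|d_k|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{le:convex}
The function $\Phi$ is nonincreasing in each argument. It is convex on $(0,\infty)^2$, and the subset on which it is finite is open. If $(R,H)\in(0,\infty)\times(0,\infty]$ is not critical, then $\Phi(R+\delta,H+\delta)\to\Phi(R,H)$ as $\delta\downarrow0$.
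\end{lemma}

\subsection{Minors of constant sign}

Let $\cS_0=\{I\}$ and
\[
\cS_t=\{DF(\xi_t)\cdots DF(\xi_1):\ \xi_1,\dots,\xi_t\in\R^n\},\qquad \cS=\bigcup_{t\ge0}\cS_t .
\]

\begin{definition}
A \emph{minor of order $j$}, $1\le j\le n$, is a function $\mu(M)=\det(PMV)$ with $P\in\R^{j\times n}$ and $V\in\R^{n\times j}$. It is \emph{one-signed} if, for each $t$, either $\mu\ge0$ on $\cS_t$ or $\mu\le0$ on $\cS_t$.
\end{definition}

Let $W_j$ be the linear span of the one-signed minors of order $j$, regarded as functions on $\cS$. A minor is linear in $\wedge^jM$, so $W_j$ is finite-dimensional. Choose a basis $\mathcal M_j$ of $W_j$ consisting of one-signed minors. Put $|M|_j=\max_{\mu\in\mathcal M_j}|\mu(M)|$, with $|M|_j=0$ if $W_j=\{0\}$.

\begin{lemma}\label{le:sub}
There is $K_0\ge1$ such that $|GM|_j\le K_0|G|_j|M|_j$ for all $G,M\in\cS$ and all $j$.
\end{lemma}

It follows that the functions
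\[
\cN(M)=\max\Big\{1,\ \max_j\,(K_0|M|_j)^{1/j}\Big\},\qquad \cH(M)=\max\Big\{1,\ \max_jK_0|M|_j\Big\}
\]
are submultiplicative on $\cS$. They are continuous, and bounded on $\cS_1$. Every one-signed minor $\mu$ of order $j$ satisfies
\begin{equation}
|\mu(M)|\le K_\mu\min\{\cN(M)^j,\cH(M)\},\qquad M\in\cS ,
\label{eq:dom}
\end{equation}
for some constant $K_\mu$. These two functions measure the expansion that cannot be folded away. The next two lemmas show that open-loop operation permits only a limited amount of it, however long it lasts.

\begin{lemma}\label{le:fold}
Let $\mu(M)=\det(PMV)$ be one-signed of order $j$. Let $\phi$ be a composition of $t\ge0$ maps $x\mapsto F(x)+v_i$ with $v_i\in\R^n$, let $\xi\in\R^n$, and put $\Psi(z)=P\phi(\xi+Vz)$. Then, for every Borel function $\psi\ge0$,
\[
\int_{\R^j}|\det D\Psi(z)|\,\psi(\Psi(z))\,dz\le\int_{\R^j}\psi(v)\,dv .
\]
\end{lemma}

\begin{lemma}\label{le:open}
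Let $\hat x_t$ solve~\eqref{eq:plant} for a deterministic initial state and a deterministic input sequence. Put $\hat M_t=DF(\hat x_{t-1})\cdots DF(\hat x_0)$. Then, uniformly in these data and in $t\ge1$,
\[
\E\,\frac{\cN(\hat M_t)}{(1+|\hat x_t|^2)^n}\le\frac K\sigma,\qquad \E\,\frac{\cH(\hat M_t)}{(1+|\hat x_t|^2)^n}\le\frac K{\sigma^n}.
\]
\end{lemma}

All remaining expansion can be removed at an arbitrarily small increase in loss. For an orbit of period $N$, put
\[
\eta_1(\gamma)=\frac1N\log\cN(M_\gamma),\qquad \eta_2(\gamma)=\frac1N\log\cH(M_\gamma).
\]
These numbers can be much smaller than $\lambda_1(\gamma)$ and $h(\gamma)$.

\begin{lemma}\label{le:balance}
If $\eta_1(\gamma)<R$ and $\eta_2(\gamma)<H$, then $\Phi(R,H)\le c(\gamma)$.
\end{lemma}

\subsection{Control over perfect and lossy channels}

The lemmas give a lower bound that holds at every noise level with $L\ge2$. It does not use the inequality $p\rho(A)^2<1$.

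\begin{theorem}[Lower bound]\label{th:lower}
Every policy with $J<\infty$ satisfies $(\sqrt J+K\sigma)^2\ge\Phi(R',H')$ whenever
\begin{align}
R'&>(1-p)\,r\,(L+K\log L)+K(1+J)/L,\label{eq:Rp}\\
H'&>(1-p)\,s\,(1+1/L)+2r\log L+K/L.\label{eq:Hp}
\end{align}
For unrestricted packets, the same holds with $H'=\infty$.
\end{theorem}

\begin{theorem}[Upper bound]\label{th:upper}
Let $\gamma$ be an orbit with $\lambda_1(\gamma)<R$ and $h(\gamma)<H$, and let $\delta>0$. There is $\epsilon>0$ such that, for all sufficiently small $\sigma$, the scheme of Section~\ref{sec:scheme} with a suitable time-out and suitable labels has
\[
r\le\kappa/L,\qquad s\le\beta,\qquad J\le c(\gamma)+\delta .
\]
\end{theorem}

Together these bounds give the main result.

\begin{theorem}[Optimal trade-off]\label{th:main}
Let Assumption~\ref{as:plant} hold, let $\kappa\in(0,\infty)$ and $\beta\in(0,\infty]$, and put $R=(1-p)\kappa$ and $H=(1-p)\beta$. Then
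\[
\lim_{\delta\downarrow0}\Phi(R+\delta,H+\delta)\le\liminf_{\sigma\to0}J^*_\sigma(\kappa,\beta)\le\limsup_{\sigma\to0}J^*_\sigma(\kappa,\beta)\le\Phi(R,H).
\]
If $(R,H)$ is not critical, then $J^*_\sigma(\kappa,\beta)\to\Phi(R,H)\in[0,\infty]$.
\end{theorem}

\begin{remark}
Since $h\le n\lambda_1^+$, the bit budget is inactive when $\beta\ge n\kappa$. In the limit, nothing is gained from packets longer than $n$ numbers at the resolution of the noise. Likewise, the packet budget is inactive when $\kappa\ge\beta$. Between these extremes both budgets can matter; see Section~\ref{sec:ex1}.
\end{remark}

\begin{remark}\label{re:linear}
All orbits of a linear plant have the same exponents. Hence $\Phi=0$ if $R>\log\rho(A)$ and $H$ exceeds the data-rate bound of~\cite{NE}, and $\Phi=\infty$ otherwise. A nonlinear plant can trade loss against communication by changing its orbit.
\end{remark}

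\subsection{Plants governed by the determinant}

The exponents of an orbit depend on a product of noncommuting matrices. In the following case they can be replaced by a time average.

\begin{theorem}[Determinant formula]\label{th:det}
Suppose that every one-signed minor of order less than $n$ vanishes on $\cS$. Then
\[
\Phi(R,H)=\inf\Big\{c(\gamma):\ \frac1N\sum_{t<N}\log|\det DF(\bar x_t)|<\min(nR,H)\Big\}.
\]
\end{theorem}

A sufficient condition for the hypothesis is that the following test succeeds at every order $j<n$.

\begin{proposition}\label{pr:test}
Let $1\le j<n$, and suppose that the matrices $\wedge^jM$, $M\in\cS$, span all real square matrices of size $\binom nj$. Suppose also that, along a continuous curve $\xi(\theta)$, $0\le\theta\le1$, the ordered eigenvalues of $DF(\xi(\theta))$ satisfy
\[
|z_{j-1}|>|z_j|=|z_{j+1}|>|z_{j+2}|,\qquad z_{j+1}=\bar z_j,
\]
with $\arg z_j\in(0,\pi)$ strictly monotone in $\theta$. Inequalities involving $z_0$ or $z_{n+1}$ are omitted. Then every one-signed minor of order $j$ is zero.
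\end{proposition}

\section{Examples}\label{sec:examples}

In each example we write the noise-free dynamics. Noise is added to the state as in~\eqref{eq:plant}.

\subsection{First-order systems sharing a link}\label{sec:ex1}

Consider $n$ scalar plants under cheap control,
\[
x_{i,k+1}=a_i\int_0^{x_{i,k}}e^{-v^2}dv+u_{i,k},\qquad a_i>1,\qquad Q_x=\mathrm{diag}(q_1,\dots,q_n).
\]
Here $A=0$ and $B=C=I$. If $m_i$ is the mean of $\bar x_i^2$ along an orbit, the exponents are the numbers $\log a_i-m_i$. All values $m_i\ge0$ occur. Theorem~\ref{th:main} therefore gives, for all positive budgets,
\[
\lim_{\sigma\to0}J^*_\sigma=\min\Big\{\sum_iq_i(\log a_i-v_i):\ 0\le v_i\le\min(R,\log a_i),\ \sum_iv_i\le H\Big\}.
\]
For one plant this is $q_1\big(\log a_1-(1-p)\min(\kappa,\beta)\big)^+$.

For two plants, take $a_1=a_2=e$ and $(q_1,q_2)=(2,1)$. The packet budget $R=2/3$ alone gives loss $1$. So does the bit budget $H=1$ when the packet budget is inactive. Together they give loss $4/3$. Thus the joint optimum can exceed the larger of the two separate optima.

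\subsection{An inverted pendulum}

Let $0<b\le1$ and $a>(1-\sqrt b)^2$, and consider
\[
y_{k+1}=(1+b)y_k-by_{k-1}+a\sin y_k+u_k,\qquad x_k=(y_{k-1},y_k).
\]
The origin is the upright position, and the condition on $a$ excludes overdamping at the hanging position. The linear part has spectral radius one and $\det\Omega(z)=\pm z$, so Assumption~\ref{as:plant} holds for every $p<1$.

The Jacobian has determinant $b$ and trace $1+b+a\cos y$. Every pair $\sqrt b\,e^{\pm i\theta}$ with small $\theta>0$ therefore occurs as its spectrum. Taking $\theta=2\pi/t$ and $\theta=\pi/t$ for large $t$ shows that $\cS_t$ contains both $b^{t/2}I$ and $-b^{t/2}I$. A minor of order one that is nonzero at some $G\in\cS$ has opposite signs at $\pm b^{t/2}G$, so it is not one-signed. Theorem~\ref{th:det} applies. The origin is an orbit of zero loss and $\log b\le0$, whence
\[
\lim_{\sigma\to0}J^*_\sigma(\kappa,\beta)=0\qquad\text{for all }\kappa,\beta>0 .
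\]

The linearization at the origin has an eigenvalue $z_+>1$. By Theorem~\ref{th:lower} and Remark~\ref{re:linear}, its optimal loss tends to infinity if $\min(R,H)<\log z_+$. The nonlinear plant does better by resting upright for long periods and making short open-loop excursions that turn the unstable direction into the stable one.

\subsection{A plant of arbitrary order}

Let $n\ge2$, $a\ne0$, $b>1$ and $pb^{2/n}<1$, and consider
\[
y_{k+n}=by_k+a\sin y_{k+1}+u_k,\qquad x_k=(y_k,\dots,y_{k+n-1}).
\]
Again $\det\Omega(z)=\pm z$. Choose the slope $a\cos y$ to be zero in all but one of $n$ consecutive Jacobians. This shows that $\cS_n$ contains $b(I+\theta E_{i,i+1})$ for all small real $\theta$, where $E_{i,i+1}$ is a matrix unit with indices modulo $n$. Products of the matrices $I+\theta E_{i,i+1}$ exhaust $SL_n(\R)$, and factors with $\theta=0$ equalize the lengths of two products. Every nonzero minor of order $j<n$ takes both signs on $SL_n(\R)$, so Theorem~\ref{th:det} applies.

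The optimal loss therefore tends to zero if $\min(nR,H)>\log b$, and to infinity if $\min(nR,H)<\log b$. This threshold does not depend on $a$. In contrast, the linearization has characteristic polynomial $z^n-az-b$, and its thresholds tend to infinity with $|a|$.

\section{Conclusions}\label{sec:conclusions}

For the Lur'e plants of Assumption~\ref{as:plant} and all noncritical budgets, we determined the small-noise limit of the optimal trade-off between quadratic loss, packet rate and bit rate over an erasure link. Packets pay for the largest Floquet exponent of an orbit, and bits pay for the sum of its positive exponents. In this limit, no causal policy improves on a threshold rule with a time-out and dead-beat packets, provided that the reference orbit is well chosen.

The result does not cover input constraints, or nonlinearities that depend on more outputs than there are inputs. We also give no general algorithm for computing $\Phi$. Finally, a near-optimal orbit may have a long period, and the noise must then be very small before the limit is approached.

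\section{Appendix}

The proof of Theorem~\ref{th:scalar} uses the general results and is given last.

\pf{Lemma~\ref{le:close}}
We seek real $N$-periodic sequences $\xi_k,v_k$ with
\[
\xi_{k+1}-A\xi_k-Bv_k=d_k,\qquad C\xi_k=0 .
\]
After a discrete Fourier transform, this reads $\Omega(z)(\hat\xi,\hat v)=(\hat d,0)$ at the $N$th roots of unity. We solve it with the right inverse $\Omega^*(\Omega\Omega^*)^{-1}$. This inverse is bounded on the unit circle and respects complex conjugation. The solution is thus real, and Parseval's identity gives $\sum(|\xi_k|^2+|v_k|^2)\le K\sum|d_k|^2$.

Put $\bar x_k=x_k-\xi_k$ and $\bar u_k=u_k-v_k$. Since $C\bar x_k=Cx_k$, this is an orbit with the same Jacobians. The estimate is the triangle inequality for the seminorm $(\sum c)^{1/2}$. \done

\pf{Lemma~\ref{le:convex}}
Monotonicity and openness follow from~\eqref{eq:Phi}. Take orbits $\gamma_1,\gamma_2$ and $\theta\in(0,1)$. Concatenate $l_1$ periods of $\gamma_1$ and $l_2$ periods of $\gamma_2$, and let $l_1,l_2\to\infty$ so that the fraction of time spent on $\gamma_1$ tends to $\theta$. At most two defects are nonzero, and they are bounded. Lemma~\ref{le:close} gives orbits $\gamma$ with monodromy $M_{\gamma_2}^{l_2}M_{\gamma_1}^{l_1}$ and
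\[
\limsup c(\gamma)\le\theta c(\gamma_1)+(1-\theta)c(\gamma_2).
\]
By Gelfand's formula for the compounds, the same inequality holds with any $\Lambda_j$ in place of $c$. It therefore holds for $\lambda_1$ and $h$, and $\Phi$ is convex.

A convex function is continuous on an open set where it is finite. This proves the last claim when $\Phi(R,H)<\infty$; for $H=\infty$ we use $\Phi(R,\infty)=\Phi(R,nR)$. When $\Phi(R,H)=\infty$, the claim follows from monotonicity and the definition of criticality. \done

\pf{Lemma~\ref{le:sub}}
If $\mu$ is one-signed and $G\in\cS$, then $M\mapsto\mu(GM)$ and $M\mapsto\mu(MG)$ are one-signed minors of the same order. So $W_j$ is invariant under left and right translations. Since $W_j$ is a finite-dimensional space of functions on $\cS$, there are finitely many $G_a\in\cS$ and $f_a\in W_j$ such that $f=\sum_af(G_a)f_a$ for every $f\in W_j$. Applying this identity first in $M$ and then in $G$ gives
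\[
\mu(GM)=\sum_{a,b}\mu(G_bG_a)f_b(G)f_a(M),\qquad \mu\in\mathcal M_j .
\]
Each $|f_a|$ is bounded by a multiple of $|\cdot|_j$. \done

\pf{Lemma~\ref{le:fold}}
We have $\det D\Psi=\mu(D\phi)$ with $D\phi\in\cS_t$. By the area formula, it suffices to show that almost every point of $\R^j$ has at most one preimage at which $\det D\Psi\ne0$. This is clear for $t=0$, so let $t\ge1$. Assumption~\ref{as:plant}(ii) makes $C$ surjective, and hence $\cS_1=\{A+Dg(y)C:y\in\R^q\}$.

Suppose first that $g$ is separable, and let $C_i$ be the $i$th row of $C$. Take $z$ with $\det D\Psi(z)\ne0$ and any $z'\ne z$. Let $x_l$ and $x'_l$ be the trajectories from $\xi+Vz$ and $\xi+Vz'$. For $\theta=(\theta_{li})\in[0,1]^{tq}$, put
\[
D_l(\theta)=A+\sum_{i=1}^qg_i'\big(C_ix_l+\theta_{li}C_i(x'_l-x_l)\big)C_i\in\cS_1,\qquad \bar D_l=\int D_l(\theta)\,d\theta .
\]
Then $x'_{l+1}-x_{l+1}=\bar D_l(x'_l-x_l)$, so
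\[
\Psi(z')-\Psi(z)=P\bar D_{t-1}\cdots\bar D_0V(z'-z).
\]
Each slope vector $g_i'(\cdot)$ enters one factor through a rank-one term with the fixed row $C_i$. By the matrix determinant lemma, $\mu(D_{t-1}\cdots D_0)$ is affine in each of these $tq$ vectors separately. Each vector depends on its own coordinate of $\theta$, so
\[
\mu(\bar D_{t-1}\cdots\bar D_0)=\int\mu\big(D_{t-1}(\theta)\cdots D_0(\theta)\big)\,d\theta .
\]
The integrand is continuous, does not change sign, and is nonzero at $\theta=0$. The integral is therefore nonzero, and $\Psi(z')\ne\Psi(z)$.

Now let $g$ be periodic or compactly supported. Let $Y$ be a closed period cell, or a closed cube containing the support in its interior. Every square subdeterminant of $Dg$ has integral zero over $Y$. For smooth $g$ this follows from Stokes' theorem, since such a subdeterminant is a divergence, and the $C^1$ case follows by mollification. For fixed matrices $X_0,X_1,X_2$, the function $\det(X_0+X_1Dg\,X_2)-\det X_0$ is a linear combination of these subdeterminants. Averaging one factor at a time, we find that $\mu(A^t)$ is the mean over $Y^t$ of
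\[
\mu\big((A+Dg(y_t)C)\cdots(A+Dg(y_1)C)\big).
\]
These products exhaust $\cS_t$. If $\mu(A^t)=0$, continuity and the constant sign give $\mu=0$ on $\cS_t$, and there is nothing to prove. Otherwise $\Psi$ differs from the invertible linear map $PA^tV$ by a bounded function. It is then proper and has Brouwer degree $\pm1$. Its Jacobian does not change sign, so every regular value has exactly one preimage. By Sard's theorem, almost every value is regular. \done

\pf{Lemma~\ref{le:open}}
Write $\hat M_t=M'DF(\hat x_0)$, where $M'\in\cS_{t-1}$ is the derivative of $\hat x_t$ with respect to $\hat x_1$. By submultiplicativity, it suffices to prove the bounds for $M'$.

Fix $\mu=\det(P\,\cdot\,V)\in\mathcal M_j$. As $\mu\ne0$, both $P$ and $V$ have rank $j$. Complete $V$ to an invertible matrix $[V\ V']$ and write $\sigma w_0=Vz+V'z'$. Given $z'$ and $w_1,w_2,\dots$, the vector $z$ has a Gaussian density bounded by $K\sigma^{-j}$, and $z\mapsto P\hat x_t$ is a map $\Psi$ as in Lemma~\ref{le:fold}. The function $\psi(v)=(1+|v|^2/\|P\|^2)^{-n}$ is integrable on $\R^j$, and $\psi(Px)\ge(1+|x|^2)^{-n}$. Hence
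\[
\E\big[|\mu(M')|(1+|\hat x_t|^2)^{-n}\big]\le K\sigma^{-j}.
\]
Jensen's inequality then gives $\E[|\mu(M')|^{1/j}(1+|\hat x_t|^2)^{-n}]\le K/\sigma$. Summing over the finitely many basis minors proves both bounds. \done

\pf{Lemma~\ref{le:balance}}
Choose $R_1\in(\eta_1(\gamma),R)$, $H_1\in(\eta_2(\gamma),H)$ and $c_1>c(\gamma)$. Let $\mathcal O$ be the nonempty set of orbits with $c<c_1$, $\eta_1<R_1$ and $\eta_2<H_1$. For $0\le j\le n+1$, put
\[
b_j=\min(jR_1,H_1),\qquad \Delta_j=(\Lambda_j-b_j)^+,
\]
where $\Lambda_0=0$ and $\Lambda_{n+1}=-\infty$. The sequence $b_j$ is concave, and $\Delta_0=\Delta_{n+1}=0$.

\emph{Claim.} For every $\gamma\in\mathcal O$, $1\le j\le n$ and $\delta>0$, there is $\gamma'\in\mathcal O$ such that
\begin{equation}
\Delta_i(\gamma')\le\Delta_i(\gamma)+\delta\ \text{ for all }i,\qquad \Delta_j(\gamma')\le\tfrac12\big(\Delta_{j-1}(\gamma)+\Delta_{j+1}(\gamma)\big)+\delta .
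\label{eq:claim}
\end{equation}

Let $\gamma$ have period $N$ and monodromy $M$, with ordered eigenvalues $z_i$. If $\Delta_j(\gamma)=0$, take $\gamma'=\gamma$. The same choice works if $j<n$ and $|z_j|=|z_{j+1}|$, because $\Lambda_j$ is then the mean of its two neighbors and $b$ is concave.

In the remaining case, $\zeta=z_1\cdots z_j$ is a real, nonzero and simple eigenvalue of $\wedge^jM$, strictly larger in modulus than all the others. Write the real spectral projector of $M$ for $z_1,\dots,z_j$ as $VP$ with $PV=I_j$, and let $\mu(X)=\det(PXV)$. Then
\begin{equation}
\mu(M^l)=\zeta^l,\qquad \zeta^{-l}\wedge^jM^l\to\wedge^j(VP)\quad(l\to\infty).
\label{eq:proj}
\end{equation}
Since $\Delta_j(\gamma)>0$, we have $|\zeta|>e^{Nb_j}\ge\min\{\cN(M)^j,\cH(M)\}$. By~\eqref{eq:dom}, \eqref{eq:proj} and submultiplicativity, $\mu$ is not one-signed.

So for some $t\ge1$ there are two $t$-tuples of states whose Jacobian products give $\mu$ opposite signs. Join these tuples by a line segment, and let $G_\theta\in\cS_t$, $0\le\theta\le1$, be the corresponding products. By~\eqref{eq:proj},
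\[
\zeta^{-l}\,\mathrm{Tr}\wedge^j(G_\theta M^l)\to\mathrm{Tr}\wedge^j(G_\theta VP)=\mu(G_\theta).
\]
For every large $l$, the intermediate value theorem thus gives $\theta_l$ with
\begin{equation}
\mathrm{Tr}\wedge^j(G_{\theta_l}M^l)=0 .
\label{eq:zero}
\end{equation}

Form the periodic sequence consisting of $l$ periods of $\gamma$ followed by the $t$ states that define $G_{\theta_l}$, with zero inputs at those states. At most $t+1$ defects are nonzero, and they are bounded uniformly in $l$. Lemma~\ref{le:close} gives an orbit $\gamma_l$ of period $lN+t$ with monodromy $G_{\theta_l}M^l$. The upper limits of $c(\gamma_l)$, $\eta_1(\gamma_l)$, $\eta_2(\gamma_l)$ and each $\Lambda_i(\gamma_l)$ are at most the corresponding values for $\gamma$. This follows from Lemma~\ref{le:close} for $c$, from submultiplicativity for $\eta_1$ and $\eta_2$, and from Gelfand's formula for $\Lambda_i$. For large $l$, therefore, $\gamma_l\in\mathcal O$ and the first part of~\eqref{eq:claim} holds.

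Let $z_i'$ be the ordered eigenvalues of $G_{\theta_l}M^l$, with $z'_{n+1}=0$, and put $\Pi_i=|z_1'\cdots z_i'|$. The trace in~\eqref{eq:zero} is the sum of all $j$-fold products of $z_1',\dots,z_n'$. One term has modulus $\Pi_j$, and every other term has modulus at most $\Pi_{j-1}|z'_{j+1}|$. Therefore
\[
\Pi_j^2\le\binom nj\Pi_{j-1}\Pi_{j+1}.
\]
This gives $\Lambda_j(\gamma_l)\le\frac12(\Lambda_{j-1}(\gamma_l)+\Lambda_{j+1}(\gamma_l))+O(1/l)$. Concavity of $b$ yields the second part of~\eqref{eq:claim} for large $l$, and the claim is proved.

The vectors $\Delta(\gamma)$, $\gamma\in\mathcal O$, are bounded because $DF$ is bounded. Let $\Delta^*$ minimize $\sum_j\Delta_j$ over the closure of this set. If $\Delta_j^*>\frac12(\Delta^*_{j-1}+\Delta^*_{j+1})$ for some $j$, the claim applied to an orbit with $\Delta$ close to $\Delta^*$ would give a smaller sum. So $\Delta^*$ is a nonnegative convex sequence that vanishes at both ends, and hence $\Delta^*=0$. Some orbit in $\mathcal O$ therefore has $\Lambda_1<R$ and $\Lambda_j<H$ for all $j$. Thus $\Phi(R,H)<c_1$, and $c_1$ can be taken arbitrarily close to the loss of the original orbit. \done

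\pf{Theorem~\ref{th:lower}}
Since $Q_x\succ0$, we have $\limsup N^{-1}\sum_{k\le N}\E|x_k|^2\le KJ$. In particular, $\E|x_N|^2$ is bounded along some sequence $N\to\infty$. All limits below are taken along this sequence. Put $M_N=DF(x_{N-1})\cdots DF(x_0)$. The erasure at time $k$ is independent of $(a_k,s_k)$. Hence the expected number and total length of the delivered packets are $1-p$ times those of the attempted ones.

\emph{Packets.} Let $\mathcal F_k$ be generated by $x_0$, $w_0,\dots,w_{k-1}$, the controller's randomization and the erasures up to and including time $k$. Set $k_0=0$, and let $k_{i+1}$ be the minimum of $N$ and the first delivery time after $k_i$. These are stopping times. The number $I$ of indices with $k_i<N$ is at most one plus the number of deliveries before $N$.

On $\{k_i<N\}$, let $\hat x_t$ be the trajectory from $x_{k_i}$ that would result, with the actual noise, if nothing were delivered after $k_i$. Its initial state and inputs are $\mathcal F_{k_i}$-measurable, and its noise is independent of $\mathcal F_{k_i}$. By Lemma~\ref{le:open} and Jensen's inequality, the variable
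\[
Z_i=\sum_{t\ge1}\frac{\cN(\hat M_t)}{t^2(1+|\hat x_t|^2)^n}
\]
satisfies $\E[\log(1+Z_i)\mid\mathcal F_{k_i}]\le L+K$. We have $x_{k_i+t}=\hat x_t$ for $t\le k_{i+1}-k_i$. Keeping the term $t=k_{i+1}-k_i$ of $Z_i$ and using submultiplicativity, we obtain
\[
\log\cN(M_N)\le\sum_{i<I}\Big[\log(1+Z_i)+2\log(k_{i+1}-k_i)+n\log(1+|x_{k_{i+1}}|^2)\Big].
\]
Applying $\log v\le\log L+v/L$ to the last two terms gives
\[
\E\log\cN(M_N)\le(L+K\log L)\,\E I+\frac1L\Big(2N+n\sum_{k=1}^N(1+\E|x_k|^2)\Big).
\]
So $\limsup N^{-1}\E\log\cN(M_N)$ is at most the right side of~\eqref{eq:Rp}.

\emph{Bits.} This step is omitted for unrestricted packets. At each time the actuator receives either nothing or a string. Give the first outcome weight $1$, and give a string of $v$ nats weight $L^{-2}e^{-(1+1/L)v}$. The weights sum to at most
\[
1+L^{-2}\sum_{l\ge0}2^{-l/L}\le1+K/L .
\]
For a record $\omega$ of $N$ outcomes, let $\pi(\omega)$ be the product of their weights. Each record determines the inputs $u_0,\dots,u_{N-1}$. Let $\hat x^\omega$ be the trajectory from $x_0$ with these inputs and the actual noise. By Lemma~\ref{le:open},
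\[
Z=\sum_\omega\pi(\omega)\frac{\cH(\hat M_N^\omega)}{(1+|\hat x_N^\omega|^2)^n}
\]
has $\E Z\le K\sigma^{-n}e^{KN/L}$. The actual trajectory is the one for the realized record $\omega$, so
\[
\log\cH(M_N)\le\log(1+Z)-\log\pi(\omega)+n\log(1+|x_N|^2).
\]
Take expectations and use Jensen's inequality. It follows that $\limsup N^{-1}\E\log\cH(M_N)$ is at most the right side of~\eqref{eq:Hp}.

\emph{Loss.} Extend $(x_k,u_k)_{k<N}$ periodically. Its defects are $\sigma w_k$, except for the last, which is $\sigma w_{N-1}+x_0-x_N$. Lemma~\ref{le:close} gives a random orbit $\gamma_N$ with monodromy $M_N$. By Minkowski's inequality,
\[
\limsup\E\,c(\gamma_N)\le(\sqrt J+K\sigma)^2 .
\]
The variables $\eta_i=\eta_i(\gamma_N)$ are nonnegative and bounded. For every large $N$, the previous steps give $\delta>0$ with $\E\eta_1+\delta<R'$ and $\E\eta_2+\delta<H'$. Lemma~\ref{le:balance}, Lemma~\ref{le:convex} and Jensen's inequality now yield
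\[
\E\,c(\gamma_N)\ge\E\,\Phi(\eta_1+\delta,\eta_2+\delta)\ge\Phi(\E\eta_1+\delta,\E\eta_2+\delta)\ge\Phi(R',H').
\]
Letting $N\to\infty$ completes the proof. \done

\pf{Theorem~\ref{th:upper}}
Choose numbers with $\lambda_1(\gamma)^+<\alpha'<\alpha<R'<R$ and $h(\gamma)<H'<H$. Put $D_t=DF(\bar x_t)$. By Gelfand's formula for the compounds, there is a multiple $\ell$ of the period such that the singular values $\varsigma_i$ of $M=D_{\ell-1}\cdots D_0$ satisfy
\begin{equation}
(6\sqrt n)^n\prod_i\max(1,\varsigma_i)\le e^{\ell H'}.
\label{eq:block}
\end{equation}
Let $T$ be the least multiple of $\ell$ with $T\ge L/R'$. In this proof, constants may depend on these choices but not on $\epsilon\le1$ or $\sigma$. Limits are taken as $\sigma\to0$ with $\epsilon$ fixed.

\emph{Dead-beat commands.} Starting from $z$, the noise-free state after $\nu$ commands $U$ is $A^\nu z+\mathcal CU+f(z,U)$. Here $\mathcal C$ is the controllability matrix, with a right inverse $\mathcal C^+$, and $f$ is continuous and bounded. By Brouwer's theorem, the map $U\mapsto\mathcal C^+(\bar x_0-A^\nu z-f(z,U))$ has a fixed point. This fixed point steers $z$ to $\bar x_0$ and satisfies $|U|\le K(1+|z|)$. We fix one for each grid point.

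Consider a cycle that begins with a delivery at time $k$. The estimates for this cycle are conditional on $\mathcal F_k$, as defined in the previous proof, and are uniform in the past. Let $e_t$, $t\ge0$, be the value that $x_{k+\nu+t}-\bar x_t$ would take without further deliveries. Since $F$ is Lipschitz,
\[
|e_0|\le K\sigma\Big(1+\sum_{i<\nu}|w_{k+i}|\Big).
\]
Let $\tau$ be the first $t$ with $\|e_t\|_\infty>\epsilon$, and let $\vartheta=\min(\tau,T)$. The attempts occur at $t=\vartheta,\dots,\vartheta+\Gamma$, where $\Gamma$ is independent of the noise and $\Prob(\Gamma\ge i)=p^i$.

\emph{Length of a cycle.} The norms
\[
\|v\|_t=\sum_{i\ge0}e^{-\alpha'i}|D_{t+i-1}\cdots D_tv|
\]
are finite and periodic in $t$. They satisfy $|v|\le\|v\|_t\le K|v|$ and $\|D_tv\|_{t+1}\le e^{\alpha'}\|v\|_t$. If $\epsilon$ is small enough, differentiability of $F$ gives
\[
\|e_{t+1}\|_{t+1}\le e^\alpha\|e_t\|_t+K\sigma|w_{k+\nu+t}|\qquad\text{for }t<\tau .
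\]
By induction, $\E[\|e_t\|_t\,;\,\tau\ge t]\le K\sigma e^{\alpha t}$. Applying Markov's inequality to each event $\{\tau=t\}$ and summing gives
\begin{equation}
\Prob(\tau\le T)\le K\epsilon^{-1}\sigma e^{\alpha T}\le K\epsilon^{-1}\sigma^{1-\alpha/R'}\to0 .
\label{eq:exit}
\end{equation}
In particular, $\E\vartheta\ge(1-o(1))T$.

\emph{Loss of a cycle.} The steps $t<\vartheta$ cost at most $T(c(\gamma)+K\epsilon)$. Also
\[
|e_\vartheta|\le|e_0|+K\epsilon+\sigma\sum_{t<T}|w_{k+\nu+t}| ,
\]
and $\sigma T\le K$, so $\E|e_\vartheta|^2\le K$. Choose $a>\max(1,\rho(A))$ with $pa^2<1$. The difference $e_{t+1}-Ae_t-\sigma w_{k+\nu+t}$ is bounded, and the noise after the stopping time $\vartheta$ is i.i.d.\ with its original law. Hence $\E|e_{\vartheta+i}|^2\le Ka^{2i}$, and
\begin{equation}
\E\sum_{i=0}^\Gamma(1+|e_{\vartheta+i}|^2)\le K\sum_{i\ge0}(pa^2)^i\le K .
\label{eq:burst}
\end{equation}
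We charge the failed attempts and the $\nu$ dead-beat steps after the next delivery to the present cycle. By~\eqref{eq:burst} and the bound on $U$, their expected loss is at most $K$. The expected loss of the cycle is thus at most $T(c(\gamma)+K\epsilon)+K$.

\emph{Labels.} Let $\phi$ be the noise-free map from $e_0$ to $e_\ell$, so that $\phi(0)=0$ and $D\phi(0)=M$. Reduce $\epsilon$ until $\|D\phi-M\|\le1$ on the cube $\mathcal B=\{\|e\|_\infty\le\epsilon\}$. Call the cycle \emph{regular} if $\tau>T$, $\Gamma\le\sqrt L$, and $|w_{k+i}|\le L$ for all $0\le i\le\nu+T+\sqrt L$. By~\eqref{eq:exit} and Gaussian tail bounds, the probability of this event tends to one. Put $\varrho=\sigma L^2$. For small $\sigma$, a regular cycle satisfies
\[
|e_0|\le\varrho,\qquad e_{i\ell}\in\mathcal B,\qquad |e_{(i+1)\ell}-\phi(e_{i\ell})|\le\varrho\qquad(0\le i<T/\ell).
\]

Let $X\subset\mathcal B$ have diameter at most $2\varrho$. The $\varrho$-neighborhood of $\phi(X)$ lies in a box, aligned with the left singular vectors of $M$, with half-sides $(2\varsigma_i+3)\varrho$. By~\eqref{eq:block}, this box is covered by at most $e^{\ell H'}$ cubes of diameter $2\varrho$. By induction, there are at most $e^{TH'}$ deterministic sets of diameter at most $2\varrho$ whose union contains $e_T$ in every regular cycle.

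Choose a point in each set. For $i\le\sqrt L$, the error $e_{T+i}$ of a regular cycle is within $K^{1+\sqrt L}\varrho$ of the noise-free $i$-step image of one of these points. All grid points sent in a regular cycle therefore belong to a deterministic set $\mathcal G$ with
\[
\log\#\mathcal G\le TH'+K\sqrt L .
\]
A label consists of a flag bit followed by an index in $\mathcal G$ or, for a point outside $\mathcal G$, by a self-delimiting code of its integer coordinates. Every label has length at most $K(L+|e|^2)$, where $e$ is the error when it is sent. By~\eqref{eq:burst}, the expected total length of the packets in a cycle is at most
\[
(TH'+K\sqrt L)\,\E(\Gamma+1)+KL\,\E[\Gamma+1\,;\ \text{not regular}]+K=\frac{TH'}{1-p}+o(T).
\]
The last step uses the Cauchy--Schwarz inequality.

\emph{Long-run averages.} Let $I_N$ be the number of cycles that begin before time $N$. Their values of $\vartheta$ sum to at most $N+T$. Conditioning at the start of each cycle gives $(1-o(1))\,T\,\E I_N\le N+T$. The start-up phase has finite expected loss and traffic, by the argument for~\eqref{eq:burst}. Summing the bounds for the cycles and letting $N\to\infty$, we get
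\[
r\le\frac{(1+o(1))R'}{(1-p)L},\qquad s\le\frac{H'}{1-p}+o(1),\qquad J\le c(\gamma)+K\epsilon+o(1).
\]
Since $R'<R$ and $H'<H$, the theorem follows on choosing first $\epsilon$ and then $\sigma$ small. \done

\pf{Theorem~\ref{th:main}}
The upper bound follows from Theorem~\ref{th:upper}. For the lower bound, we may assume that $\liminf J^*_\sigma$ is finite. Choose a sequence $\sigma\to0$ and policies within the budgets whose losses converge to this value. For fixed $\delta>0$, conditions~\eqref{eq:Rp} and~\eqref{eq:Hp} eventually hold with $R'=R+\delta$ and $H'=H+\delta$, the second being unnecessary if $\beta=\infty$. Theorem~\ref{th:lower} gives $\liminf J^*_\sigma\ge\Phi(R+\delta,H+\delta)$. The last statement follows from Lemma~\ref{le:convex}. \done

\pf{Theorem~\ref{th:det}}
The time average in the statement is $\Lambda_n(\gamma)$. Since $\Lambda_n\le\min(n\lambda_1,h)$, the right side is at most $\Phi(R,H)$.

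Conversely, suppose that $\Lambda_n(\gamma)<\min(nR,H)$. By hypothesis $W_j=\{0\}$ for $j<n$, and every minor of order $n$ is a multiple of the determinant. Thus $\cN(M)\le K\max(1,|\det M|^{1/n})$ and $\cH(M)\le K\max(1,|\det M|)$. If we regard $\gamma$ as an orbit of period $lN$ with $l$ large, then $\eta_1<R$ and $\eta_2<H$. Lemma~\ref{le:balance} gives $\Phi(R,H)\le c(\gamma)$. \done

\pf{Proposition~\ref{pr:test}}
Write a nonzero minor as $\mu(M)=u^\top(\wedge^jM)v$ with $u,v\ne0$, and put $D_\theta=DF(\xi(\theta))$. The matrix $\wedge^jD_\theta$ has exactly two eigenvalues of maximal modulus, $\zeta_\theta=z_1\cdots z_j$ and $\bar\zeta_\theta$, and both are simple. The product $z_1\cdots z_{j-1}$ is real and nonzero, so $\arg\zeta_\theta$ is strictly monotone. Let $\Pi_\theta$ be the spectral projector for $\zeta_\theta$, which is continuous in $\theta$. The spanning hypothesis gives $G,G'\in\cS$ for which
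\[
f(\theta)=u^\top(\wedge^jG)\,\Pi_\theta\,(\wedge^jG')\,v
\]
is nonzero at $\theta=0$, and hence on some interval $[0,\theta_0]$. Uniformly on this interval, as $t\to\infty$,
\[
|\zeta_\theta|^{-t}\mu(GD_\theta^tG')=2\,\mathrm{Re}\big(f(\theta)e^{it\arg\zeta_\theta}\big)+o(1).
\]
For large $t$, the phase on the right varies by more than $2\pi$. So $\mu$ takes both signs on products of the same length, and it is not one-signed. \done

\pf{Theorem~\ref{th:scalar}}
For $n=1$, the hypothesis of Theorem~\ref{th:det} is vacuous. The first formula thus follows from Theorems~\ref{th:main} and~\ref{th:det}. Since $B\ne0$, every periodic state sequence belongs to an orbit. Under cheap control, the loss and the exponent of an orbit depend only on the empirical distribution of its states. All finitely supported distributions with rational weights occur. The constraint is strict, so allowing real weights does not change the infimum. \done

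\end{document}
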